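\documentclass{article}
\usepackage[top=1in, bottom=1.25in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathrm{i}}

\begin{document}

\title{A short proof of the stability criterion for a platooned
car-following model without inter-platoon communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hui and Zhang gave a linear stability criterion for a ring of unconnected
vehicle platoons of equal size $N$. If the optimal velocity function has
slope $V'(h)>0$ at the equilibrium headway, then the uniform flow is stable
whenever the sensitivity $a$ exceeds $2NV'(h)/((N-1)^2+1)$. In this paper we
give a short, self-contained proof for every platoon size and every number
of platoons. We conjugate one factor of the characteristic equation and
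apply $(1+w)^2\geq 1+2w$, so that no root has to be computed. We also
examine their second criterion, for two-way connected platoons with a
constant delay. We prove it when the backward weight is zero or the delay is
below an explicit bound, and we show that it can fail otherwise.
\\\\
Keywords: vehicle platoon, optimal velocity model, ring road, linear
stability
\end{abstract}

\section{Introduction}

A platoon is a group of vehicles that share information in order to travel
closely together. When many platoons occupy the same lane, a basic question
is whether a small disturbance dies out as it passes from one platoon to the
next. Car-following (CF) models on a ring road turn this into a question
about the roots of a characteristic equation.

The standard example is the Optimal Velocity Model (OVM) of Bando et al.\
\cite{bando}. Its uniform flow with headway $h$ is stable if the sensitivity
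$a$ and the optimal velocity function $V$ satisfy $a>2V'(h)>0$. Later
versions include a reaction delay \cite{bandodelay} or a response to the
vehicle behind \cite{nakayama,zhu}. For connected and autonomous vehicles
(CAVs), Hui and Zhang let all followers in a platoon track its leader
\cite{huisingle}, and then studied rings of such platoons \cite{hui}. Their
main stability result \cite[Theorem 3.1]{hui} lowers the threshold from
$2V'(h)$ to $2NV'(h)/((N-1)^2+1)$ for unconnected platoons of size $N$.

After linearization, the leaders and tails of these platoons behave like two
alternating types of driver. Mixtures of this kind were studied by Mason and
Woods \cite{mason}. The general long-wavelength condition for heterogeneous
traffic (see \cite{ngoduy} and \cite[Eq.~(43)]{ehrhardt}) predicts the
threshold above, but it does not control shorter waves. Following Cui et
al.\ \cite{cui}, Hayat, Piccoli and Xiang \cite[Lemma 5.1]{hayat} reduce the
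stability of a closely related two-population model to a bound on a product
of transfer functions, which must then be checked at every frequency. In a
consensus problem with similar geometry, Parsegov and Chebotarev
\cite{parsegov} obtain a condition independent of the ring size by placing a
particular Cassini curve inside a parabola.

The difficulty in the platoon criterion is therefore to show that no shorter
wave becomes unstable first. The only argument for this that we know is the
original one in \cite{hui}. It solves two successive quadratic equations
with complex coefficients and obtains a nested radical depending on the wave
number. That expression is asserted, without proof, to be monotone, and the
threshold is its limit at zero \cite[Eqs.~(14)--(20)]{hui}. A separate
argument is given for the vehicles between the leader and the tail.

This paper replaces those steps by one elementary inequality, which applies
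directly in the closed right half-plane. It uses no radicals, monotonicity
argument or complex function theory. The set-up is not new: our variable $z$
and the ring equation appear in \cite{hui}, and the cyclic determinant is
standard \cite[Section 4.3]{hayat}. We rederive both, and our contribution
is the estimate \eqref{key}. As a supplement we consider the criterion for
connected platoons \cite[Theorem 3.2]{hui}, which was derived for long waves
and to first order in the delay. It does not hold for all parameters. We
give a sufficient condition for the exact delay equation, which recovers it
for zero backward weight or sufficiently small delay.

Section \ref{secmodels} recalls the models. Section \ref{secstab} proves the
main criterion and then treats connected platoons. Section \ref{secnum}
evaluates the conditions for the parameters of \cite{hui}, and Section
\ref{secconc} concludes.

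\section{Models for CAV platoons}\label{secmodels}

\subsection{General assumptions}

The models are those of \cite{hui}. A single-lane ring of length $L$ carries
$m\geq1$ platoons of $N\geq1$ vehicles each. Vehicle $j$ of platoon $i$ has
position $x_{i,j}$, with $x_{i+m,j}=x_{i,j}+L$. The tail of a platoon is
$j=1$ and its leader is $j=N$. Let $h=L/(mN)$. We assume that $a>0$, that
$V$ is continuously differentiable near $h$, and that
\[
    c:=V'(h)>0 .
\]
The degenerate case $c=0$ is covered in Remark \ref{remflat}. Each follower
responds to the average headway between itself and its leader:
\begin{equation}\label{follower}
    \ddot x_{i,j}=a\left[V\!\left(\frac{x_{i,N}-x_{i,j}}{N-j}\right)
    -\dot x_{i,j}\right],\qquad 1\leq j<N .
\end{equation}

\subsection{Multi-platoon: no connection}

Without communication between platoons, each leader follows the tail ahead
of it by the OVM:
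\begin{equation}\label{leader}
    \ddot x_{i,N}=a\left[V(x_{i+1,1}-x_{i,N})-\dot x_{i,N}\right].
\end{equation}

\subsection{Multi-platoon: two-way connection}

With communication, each leader responds to the two neighbouring leaders.
Let $\Delta_i=x_{i+1,N}-x_{i,N}$. For a backward weight $p\geq0$ and a
constant delay $t_d\geq0$,
\begin{equation}\label{connected}
    \ddot x_{i,N}=a\left[(1+p)V\!\left(\frac{\Delta_i(t-t_d)}{N}\right)
    -pV\!\left(\frac{\Delta_{i-1}(t-t_d)}{N}\right)-\dot x_{i,N}\right].
\end{equation}
The indices here follow the linearized equation \cite[Eq.~(23)]{hui}.

\section{Stability analysis}\label{secstab}

Both models have the uniform flow $e_{i,j}(t)=h((i-1)N+j)+V(h)t$ as a
solution, and we linearize in $y_{i,j}=x_{i,j}-e_{i,j}$. Shifting all
vehicles by the same distance gives another solution, so $0$ is always a
characteristic root. We call a model \emph{stable} if this root is simple
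and every other root has negative real part. Every solution of the
linearized system then converges exponentially to a common shift (see
\cite[Chapter 7]{hale} for equations with delay).

\begin{theorem}[Criterion of Hui and Zhang]\label{thm1}
Let $m,N\geq1$ and $V'(h)>0$. The no-connection model
\eqref{follower}, \eqref{leader} is stable if
\begin{equation}\label{crit1}
    a>\frac{2NV'(h)}{(N-1)^2+1}.
\end{equation}
\end{theorem}

\begin{proof}
Put $n=N-1$ and $z=\lambda(\lambda+a)/(ac)$. For
$y_{i,j}=\xi_{i,j}e^{\lambda t}$, the linearized equations read
\begin{equation}\label{modes}
    (1+z)\,\xi_{i,N}-\xi_{i+1,1}=0,\qquad
    \bigl(1+(N-j)z\bigr)\xi_{i,j}-\xi_{i,N}=0\quad(j<N).
\end{equation}
No one follows a vehicle with $1<j<N$, so its column in this system contains
only the diagonal entry. The leaders and tails form a single cycle, whose
determinant is the product of its diagonal entries minus $1$. Up to a
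constant factor, the characteristic polynomial is therefore
\begin{equation}\label{char}
    \chi(\lambda)=\Bigl[(1+z)^m(1+nz)^m-1\Bigr]\prod_{k=1}^{N-2}(1+kz)^m ,
\end{equation}
where the product is empty for $N\leq2$. Since $\chi'(0)=mN/c\neq0$, the
root $0$ is simple.

Now let $\lambda=\sigma+\I\omega\neq0$ with $\sigma\geq0$. If $\omega=0$,
then $z>0$ and $\chi(\lambda)>0$. Otherwise $z=u+\I v$ satisfies
\[
    v=\frac{(a+2\sigma)\omega}{ac}\neq0,\qquad
    u=\frac{\sigma^2+a\sigma-\omega^2}{ac}\geq-\frac{c}{a}\,v^2 .
\]
In particular no factor $1+kz$ vanishes. Conjugating $1+z$ preserves its
modulus, so $(1+w)^2\geq1+2w$ and \eqref{crit1} give
\begin{equation}\label{key}
\begin{aligned}
    |(1+z)(1+nz)|^2=|(1+\bar z)(1+nz)|^2
    &=\bigl(1+Nu+n|z|^2\bigr)^2+(n-1)^2v^2\\
    &\geq 1+2Nu+2nv^2+(n-1)^2v^2\\
    &\geq 1+\Bigl(n^2+1-\frac{2Nc}{a}\Bigr)v^2>1 .
\end{aligned}
\end{equation}
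Hence the bracket in \eqref{char} does not vanish either, and
$\chi(\lambda)\neq0$.
\end{proof}

\begin{remark}\label{remunequal}
The same proof covers unequal platoon sizes $N_i$, provided that each
satisfies \eqref{crit1}. The bracket in \eqref{char} becomes
$\prod_i\bigl[(1+z)(1+(N_i-1)z)\bigr]-1$, and \eqref{key} applies to each
platoon separately.
\end{remark}

\begin{remark}
The usual long-wave expansion shows that the threshold cannot be lowered
uniformly in $m$. Near $\lambda=0$,
\[
    \log\bigl[(1+z)(1+nz)\bigr]=\frac{N}{c}\lambda-\beta\lambda^2
    +O(\lambda^3),\qquad \beta=\frac{n^2+1-2Nc/a}{2c^2}.
\]
Setting this equal to $\I\theta$, with $\theta=2\pi/m$ small, and inverting
gives a root with
$\operatorname{Re}\lambda=-\beta(c/N)^3\theta^2+O(\theta^3)$. If $a$ is
strictly below the threshold, then $\beta<0$, and at fixed $h$ the flow is
unstable for all large $m$.
\end{remark}

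\begin{remark}\label{remflat}
If $V'(h)=0$, both models linearize to $\ddot y_{i,j}=-a\dot y_{i,j}$. For
every $a>0$ the velocity deviations decay and the position deviations stay
bounded, so the flow is neutrally stable.
\end{remark}

We turn to the connected model, which is independent of the result above.
Write $b=c/N$ and $q=1+2p$. For $N>2t_dc$, the criterion stated in
\cite[Theorem 3.2]{hui} is $a>2c/\bigl(q(N-2t_dc)\bigr)$, that is,
\begin{equation}\label{critHZ}
    S:=\frac{2b}{qa}+2bt_d<1 .
\end{equation}
Remark \ref{remcounter} shows that this is not always sufficient. The
following version holds with no approximation of the delay.

\begin{theorem}\label{thm2}
Let $m,N\geq1$, $V'(h)>0$ and $p,t_d\geq0$. The two-way connected model
\eqref{follower}, \eqref{connected} is stable if
\begin{equation}\label{crit2}
    K:=\frac{2b}{q}\Bigl(\frac1a+t_d\Bigr)+4(q^2-1)b^2t_d^2<1 .
\end{equation}
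In particular, \eqref{critHZ} implies stability if $p=0$ or if
$4(1+p)(1+2p)\,t_dV'(h)\leq N$.
\end{theorem}

\begin{proof}
The followers contribute factors $1+kz$ to the characteristic function, and
as before these do not vanish for $\operatorname{Re}\lambda\geq0$. The
leaders form a circulant system. Its Fourier mode $\theta=2\pi l/m$, for
$0\leq l<m$, has the characteristic equation
\begin{equation}\label{chardelay}
    (\lambda+\lambda^2/a)\,e^{\lambda t_d}=b(-qs+\I\sin\theta),
    \qquad s=1-\cos\theta .
\end{equation}
For $\theta=0$ the roots are $0$ and $-a$, both simple. Suppose that another
mode has a root $\lambda=\sigma+\I\omega$ with $\sigma\geq0$. The right side
of \eqref{chardelay} has negative real part, so $\omega\neq0$. Put
$X+\I Y=\lambda+\lambda^2/a$, $\alpha=\omega t_d$ and
$\rho=e^{-\sigma t_d}\leq1$. Then
\[
    (X+\I Y)e^{\I\alpha}=b\rho(-qs+\I\sin\theta),\qquad
    |Y|\geq|\omega|>0,\qquad -X\leq Y^2/a .
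\]
Since $s^2+\sin^2\theta=2s\leq4$, taking moduli gives $|Y|\leq2bq$, and so
$|\alpha|\leq T:=2bqt_d$. Moreover $1>K>q^{-2}T+(1-q^{-2})T^2$ forces $T<1$.
Thus $\cos\alpha>0$, and taking real parts gives
\[
    b\rho qs=Y\sin\alpha-X\cos\alpha\leq(t_d+1/a)Y^2 .
\]
We also have $Y=b\rho(qs\sin\alpha+\sin\theta\cos\alpha)$. By the
Cauchy--Schwarz inequality,
\[
    Y^2\leq2b^2\rho^2s\bigl(1+(q^2-1)\sin^2\alpha\bigr)
    \leq 2b^2\rho s+4(q^2-1)b^2t_d^2Y^2\leq KY^2 ,
\]
which contradicts $K<1$. The last assertion follows from
\[
    K-S=\frac{2bt_d(q-1)}{q}\bigl(2q(q+1)bt_d-1\bigr). \qedhere
\]
\end{proof}

\begin{remark}\label{remcounter}
Condition \eqref{critHZ} can miss an instability of the shortest wave. Let
$m$ be even and $q>\pi/2$, that is, $p>(\pi-2)/4\approx0.285$. For
$0<\alpha<\pi/2$, choose
\[
    \omega=2bq\sin\alpha,\qquad a=\omega\tan\alpha,\qquad
    t_d=\alpha/\omega .
\]
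Then $\I\omega-\omega^2/a=-2bq\,e^{-\I\alpha}$, so $\lambda=\I\omega$ solves
\eqref{chardelay} with $\theta=\pi$. However,
\[
    S=\frac{\cos\alpha}{q^2\sin^2\alpha}+\frac{\alpha}{q\sin\alpha}
    \longrightarrow\frac{\pi}{2q}<1\qquad\text{as }\alpha\to\frac{\pi}{2}.
\]
Thus for $\alpha$ near $\pi/2$ there is an undamped oscillation although
\eqref{critHZ} holds. Implicit differentiation of \eqref{chardelay} at this
root gives
\[
    \operatorname{Re}\left[\Bigl(\frac{d\lambda}{dt_d}\Bigr)^{-1}\right]
    =\frac1{\omega^2}+\frac1{a^2+\omega^2}>0 ,
\]
so a slightly larger delay produces exponential growth while $S<1$ still
holds. The failure persists if $e^{-\lambda t_d}$ is replaced by its
first-order approximation $1-\lambda t_d$. The mode then satisfies
$\lambda^2/a+(1-2bqt_d)\lambda+2bq=0$, which is unstable because
$2bqt_d=\alpha/\sin\alpha>1$.
\end{remark}

\section{Numerical examples}\label{secnum}

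The values in this section are evaluations of the formulas above, not
simulations. The ring road of \cite[Section 4]{hui} has
$V'(h)=\pi/3\ \mathrm{s}^{-1}$. For unconnected platoons, \eqref{crit1}
gives the following thresholds.
\begin{center}
\begin{tabular}{l|ccccc}
Platoon size $N$ & 2 & 3 & 4 & 5 & 6\\ \hline
Threshold for $a$ ($\mathrm{s}^{-1}$) & 2.094 & 1.257 & 0.838 & 0.616 & 0.483
\end{tabular}
\end{center}
For connected platoons with $N=4$, $p=0.3$ and $a=0.6\ \mathrm{s}^{-1}$, we
have $K\approx0.545+0.327\,t_d+0.428\,t_d^2$. Theorem \ref{thm2} therefore
guarantees stability for $t_d\leq0.71$ s. With the same $N$ and $p$, the
choice $\alpha=1.2$ in Remark \ref{remcounter} gives an undamped mode at
$a\approx2.01\ \mathrm{s}^{-1}$ and $t_d\approx1.54$ s, where
$S\approx0.97$.

\section{Conclusions}\label{secconc}

We have proved the criterion of Hui and Zhang for unconnected platoons, for
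all platoon sizes and ring sizes, from one determinant and one inequality.
The inequality \eqref{key} treats a leader and its tail together. It shows
that each platoon attenuates every oscillation on its way to the next
platoon, which is also why unequal sizes satisfying \eqref{crit1} need no
further argument.

For connected platoons, the criterion in \cite{hui} is valid when there is
no backward term or the delay obeys the bound in Theorem \ref{thm2}, but it
is not valid in general. Our condition \eqref{crit2} is only sufficient. We
have not determined the exact stability region when both $p$ and $t_d$ are
positive, and we have not treated unequal or time-varying delays.

\begin{thebibliography}{99}

\bibitem{bando}
M. Bando, K. Hasebe, A. Nakayama, A. Shibata, and Y. Sugiyama.
Dynamical model of traffic congestion and numerical simulation.
\emph{Physical Review E}, 51(2):1035, 1995.

\bibitem{bandodelay}
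M. Bando, K. Hasebe, K. Nakanishi, and A. Nakayama.
Analysis of optimal velocity model with explicit delay.
\emph{Physical Review E}, 58(5):5429--5435, 1998.

\bibitem{nakayama}
A. Nakayama, Y. Sugiyama, and K. Hasebe.
Effect of looking at the car that follows in an optimal velocity model of
traffic flow. \emph{Physical Review E}, 65(1):016112, 2001.

\bibitem{zhu}
W.-X. Zhu and H. M. Zhang.
Analysis of mixed traffic flow with human-driving and autonomous cars based
on car-following model. \emph{Physica A}, 496:274--285, 2018.

\bibitem{huisingle}
S. Hui and M. Zhang.
A new platooning model for connected and autonomous vehicles to improve
string stability. arXiv:2405.18791, 2024.

\bibitem{hui}
S. Hui and M. Zhang.
Analysis of a platooned car-following model with different inter-platoon
communication levels. arXiv:2409.18304, 2024.

\bibitem{mason}
A. D. Mason and A. W. Woods.
Car-following model of multispecies systems of road traffic.
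\emph{Physical Review E}, 55(3):2203, 1997.

\bibitem{ngoduy}
D. Ngoduy.
Effect of the car-following combinations on the instability of heterogeneous
traffic flow. \emph{Transportmetrica B}, 3(1):44--58, 2015.

\bibitem{ehrhardt}
M. Ehrhardt and A. Tordeux.
Stability of heterogeneous linear and nonlinear car-following models.
arXiv:2408.07549, 2024.

\bibitem{cui}
S. Cui, B. Seibold, R. Stern, and D. B. Work.
Stabilizing traffic flow via a single autonomous vehicle: possibilities and
limitations. In \emph{IEEE Intelligent Vehicles Symposium}, 2017.

\bibitem{hayat}
A. Hayat, B. Piccoli, and S. Xiang.
Stability of multi-population traffic flows.
\emph{Networks and Heterogeneous Media}, 2023. arXiv:2201.00381.

\bibitem{parsegov}
S. Parsegov and P. Chebotarev.
Second-order agents on ring digraphs. arXiv:1811.09306, 2018.

\bibitem{hale}
J. K. Hale and S. M. Verduyn Lunel.
\emph{Introduction to Functional Differential Equations}. Springer, 1993.

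\end{thebibliography}

\end{document}
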